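# On the Optimal Policy for a Restless Multi-Armed Bandit with Non-Identical Arms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a user who senses one of $N$ independent, non-identical Gilbert-Elliott channels in each slot to maximize the expected discounted reward. For identical positively correlated channels the optimal policy is known. For non-identical channels it has been open even whether an optimal channel remains optimal when it becomes more likely to be good. We settle this question. The threshold property holds under any two of three conditions (positive correlation, equal rates, $N=2$), and can fail under any one alone. In particular, in the standard equal-rate model it holds for any number of positively correlated channels and for every pair of channels. We then identify the optimal policy for two positively correlated channels: it belongs to an explicit family with two integer parameters and closed-form values. For three such channels, we prove that no countable family of policies always contains an optimal one. Finally, we show that with equal rates and positive correlation a closed-form index policy earns at least $1/(1+\beta)$ of the optimum for every $N$, where $\beta$ is the discount factor.**

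## I. Introduction

Dynamic channel selection is a central example of the restless multi-armed bandit (RMAB) of Whittle [2]. Each channel is a two-state Markov chain that evolves whether or not it is used. In each slot the user senses one channel, learns its state, and is rewarded if the state is good. We study the Bayesian version, in which the transition matrices are known.

For *identical* channels, the myopic policy is optimal when $N=2$ [3], and for all $N$ when the channels are positively correlated [4]. For *non-identical* channels, most results concern substitutes for the optimal policy. Liu and Zhao [5] compute Whittle's index. Guha, Munagala and Shi [6] give a $(2+\epsilon)$-approximation for the average reward and show that index policies are not optimal in general. The myopic policy is optimal under restrictions on the parameters [7]. The threshold theorems of this literature, including recent ones [8], [9], concern a single arm played against a fixed subsidy. They do not apply to the actual problem, where the alternative to sensing one channel is learning about another.

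The closest earlier work is that of Nayyar, Gai and Krishnamachari [1], who pose the problem of identifying the optimal policy for non-identical channels. They prove that, with the other beliefs fixed, the beliefs at which a channel is optimal form an interval. This allows two thresholds per channel and, for $N=2$, four changes of decision around the rectangle of reachable beliefs. Thus, *it has remained open whether the optimal policy has one threshold per channel*. For two positively correlated channels, they describe the optimal policy by a 16-tuple of counters and, extending an approach of [10], learn over this countable family. This raises a second question: *what is the right family, and does one exist for more channels?*

We make two main contributions:

- We determine when the optimal policy has one threshold per channel (Theorem 1). In the equal-rate model of [1], it does so for any number of positively correlated channels, and for two channels with arbitrary correlations. Outside the cases covered by the theorem, a channel can cease to be optimal because its belief increases.

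- For two positively correlated channels, we reduce the optimal policy to two integers and give its value in closed form (Theorem 2). For three channels, we show that no countable representation exists (Theorem 3).

The main tool is a bound on the price of a slot: under positive correlation, a reward together with the information it brings is never worth more than the largest rate. This bound also gives a short proof of the theorem of [4] and a performance guarantee for a simple index policy (Theorem 4).

## II. Model

There are $N\ge2$ independent channels. The state $S_i(t)\in\{0,1\}$ of channel $i$ is a Markov chain that moves from 1 to 1 with probability $p_i$ and from 0 to 1 with probability $q_i$. Put $\lambda_i=p_i-q_i$. The channel is *positively correlated* if $\lambda_i\ge0$. When $\lambda_i<1$, its stationary probability of being good is $\pi_i=q_i/(1-\lambda_i)$.

In slot $t=0,1,\dots$ the user senses a channel $U(t)=i$, observes $S_i(t)$, and earns $r_iS_i(t)$. Here $r_i>0$ is the rate of the channel. The rates are all 1 in [1], [3], [4] and are arbitrary in [5], [6]. A *policy* $\mu$ maps past actions and observations to the next action.

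The belief vector is $\Omega(t)=(\omega_1(t),\dots,\omega_N(t))$, where $\omega_i(t)$ is the conditional probability that $S_i(t)=1$. With $\tau_i(z)=q_i+\lambda_iz$, it evolves as

$$
\omega_i(t+1)=\begin{cases}\tau_i(S_i(t)), & i=U(t),\\ \tau_i(\omega_i(t)), & i\ne U(t).\end{cases}\tag{1}
$$

For a discount factor $0<\beta<1$ and an initial belief $\Omega\in[0,1]^N$, let

$$
J_\mu(\Omega)=\mathbb E_\mu\sum_{t\ge0}\beta^t r_{U(t)}S_{U(t)}(t),\qquad V(\Omega)=\sup_\mu J_\mu(\Omega).\tag{2}
$$

We write $\tau\Omega=(\tau_i(\omega_i))_i$, and $\Omega[i,z]$ for $\Omega$ with its $i$-th coordinate replaced by $z$.

## III. Structure of the Optimal Policy

We first express the Bellman equation in terms of the price of a slot. We then state the main theorem, prove its three positive cases, and give three counterexamples.

### A. The value function and the price of a slot

It is standard [11], [12] that $V=\max_iQ_i$, where

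$$
Q_i(\Omega)=r_i\omega_i+\beta\omega_iV(\tau\Omega[i,p_i])+\beta(1-\omega_i)V(\tau\Omega[i,q_i]).\tag{3}
$$

Here $\tau\Omega[i,z]$ means $(\tau\Omega)[i,z]$. Value iteration converges uniformly, so $V$ is jointly continuous in the beliefs, transition probabilities and rates. Define

$$
A_i(\Omega)=Q_i(\Omega)-\beta V(\tau\Omega),\qquad P=\max_iA_i,\qquad L_i=V-Q_i=P-A_i.\tag{4}
$$

Thus $A_i$ is the gain from sensing channel $i$ instead of leaving the slot empty, $P$ is the *price* of the slot, and $L_i\ge0$ is the *loss* from sensing $i$. Channel $i$ is *optimal* at $\Omega$ if $L_i(\Omega)=0$.

### B. Basic properties

***Lemma 1:*** As functions of $\omega_i$, $Q_i$ is affine, $A_i$ is concave, and $V$, $L_i$ and every $Q_j$ are convex. With $f(z)=L_i(\tau\Omega[i,z])$,

$$
A_i(\Omega)=r_i\omega_i+\beta\big[\omega_if(p_i)+(1-\omega_i)f(q_i)-f(\tau_i(\omega_i))\big].\tag{5}
$$

In particular $A_i\ge r_i\omega_i$, with equality when $\omega_i\in\{0,1\}$. For every policy $\mu$,

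$$
V(\Omega)-J_\mu(\Omega)=\mathbb E_\mu\sum_{t\ge0}\beta^tL_{U(t)}(\Omega(t)).\tag{6}
$$

*Proof:* Each $J_\mu$ is affine in each coordinate, so $V$ is convex in each coordinate. The other shape claims follow from (3) and (4). By definition, (5) holds with $V$ in place of $L_i$. Subtracting the affine function $Q_i$ does not change the bracket. The bracket is nonnegative by convexity and vanishes for $\omega_i\in\{0,1\}$. Finally, substituting (3) makes the sum in (6) telescope. ■

Since $L_i$ is convex and nonnegative, its zero set in $\omega_i$ is an interval. This is the *contiguity* theorem of [1]; see also [13]. Moreover, if $L_i$ vanishes at $\omega_i=1$, then it is nonincreasing in $\omega_i$.

***Lemma 2:*** Let $\kappa_i=\beta|\lambda_i|/(1-\beta|\lambda_i|)$. Then

$$
A_i(\Omega)\le r_i\big[\omega_i+\kappa_i\,\omega_i(1-\omega_i)\big].\tag{7}
$$

If $\lambda_i\ge0$, the slope of $Q_i$ in $\omega_i$ lies in $[r_i,r_i(1+\kappa_i)]$, and the slopes of $Q_j$ in $\omega_i$ lie in $[0,r_i\kappa_i]$ for $j\ne i$.

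*Proof:* Run value iteration from 0. Suppose all difference quotients of an iterate in $\omega_i$ lie in an interval $I$. By (3), those of the next $Q_i$ lie in $r_i+\beta\lambda_iI$, and those of the next $Q_j$ lie in $\beta\lambda_iI$. Those of their maximum lie in the convex hull of these two intervals, which has length $r_i+\beta|\lambda_i||I|$.

Hence $V$ is Lipschitz in $\omega_i$, and any two of its difference quotients differ by at most $r_i/(1-\beta|\lambda_i|)$. If $\lambda_i\ge0$, they lie in $[0,r_i/(1-\beta\lambda_i)]$, which gives the last claim. The bracket in (5) is $\omega_i(1-\omega_i)\lambda_i$ times the difference of two such quotients, which gives (7). ■

### C. Characterization of the decision regions

An instance has the *threshold property* if, whenever a channel $i$ is optimal at $\Omega$, it is optimal at $\Omega[i,z]$ for all $z\ge\omega_i$. By contiguity, it is enough to check $z=1$. Our main result is the following.

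***Theorem 1:*** Consider the conditions

- (C1) all channels are positively correlated;
- (C2) all rates are equal;
- (C3) $N=2$.

Any two of them imply the threshold property, for every discount factor. No single one of them does.

The first case rests on the next lemma. For identical channels, a related inequality for the round-robin policy is proved by coupling in [4, Lemma 3].

***Lemma 3:*** Under (C1), $P(\Omega)\le R:=\max_ir_i$ for every $\Omega$.

*Proof:* Let $M=\sup P<\infty$. Fix $i$ and $\Omega$, and take $f$ as in (5). It is convex and nonnegative, with $f(0)\le M$ and $f(1)\le M-r_i$. Hence $f(q_i)\le M$. Positive correlation gives $\tau_i(\omega_i)\le p_i\le1$, so

$$
f(p_i)\le\max\{f(\tau_i(\omega_i)),f(1)\}\le f(\tau_i(\omega_i))+M-r_i .
$$

The bracket in (5) is therefore at most $M-r_i\omega_i$, and

$$
A_i(\Omega)\le(1-\beta)r_i\omega_i+\beta M\le(1-\beta)R+\beta M .
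$$

Taking the supremum over $i$ and $\Omega$ gives $M\le R$. ■

*Proof of Theorem 1 under (C1) and (C2):* If $r_i=R$ and $\omega_i=1$, then $A_i=R\ge P$, so channel $i$ is optimal. Thus every channel of the largest rate has the threshold property. Under (C2), this is every channel. ■

***Corollary 1:*** Assume (C1) and (C2). If channels $i$ and $j$ have the same transition matrix and $\omega_i\ge\omega_j$, then $Q_i\ge Q_j$, whatever the other channels are.

*Proof:* The difference $Q_i-Q_j$ is concave in $\omega_i$. It is zero at $\omega_i=\omega_j$ by symmetry, and nonnegative at $\omega_i=1$ by Lemma 3. ■

*Remark 1:* When all channels are identical, Corollary 1 is the optimality of the myopic policy proved in [4]. That paper uses coupling and notes that convexity methods had difficulty going beyond two channels. The proof here uses only convexity. It also shows that the myopic choice is optimal within each class of a heterogeneous system.

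### D. Two channels

Let $N=2$ and write $\Omega=(x,y)$. The difference $D=Q_1-Q_2=A_1-A_2$ is concave in $x$. Since both $A_i$ are nonnegative, $L_1\le A_2$ and $L_2\le A_1$. At $x=0$, channel 2 is optimal and $L_1(0,y)=A_2(0,y)$.

Let $V_x$ denote the left derivative in $x$, and put

$$
\Lambda(y)=V(0,y)-V(1,y)+V_x(1,y)=\int_0^1\big[V_x(1,y)-V_x(x,y)\big]\,dx .\tag{8}
$$

This measures the cost of acting as if channel 1 were good when it is bad.

***Lemma 4:***

(a) If $g$ is affine, $g\le V(\cdot,y)$ and $g(1)=V(1,y)$, then $\Lambda(y)\le V(0,y)-g(0)$.

(b) If channel 1 is not optimal at $(1,y)$ and $\Lambda(y)\le A_2(0,y)$, then channel 1 is not optimal at $(x,y)$ for any $x$.

*Proof:* The slope of $g$ is at least $V_x(1,y)$, which gives (a).

For (b), let $T(x)=V(1,y)-(1-x)V_x(1,y)$, so that $T\le V(\cdot,y)$. We have $T(1)>Q_1(1,y)$ and $T(0)=V(0,y)-\Lambda(y)\ge Q_1(0,y)$. Since $Q_1$ is affine in $x$, it follows that $V>Q_1$ for $x>0$. Also $A_2(1,y)>r_1$ forces $y>0$, so $L_1(0,y)\ge r_2y>0$. ■

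*Proof of Theorem 1 under (C1) and (C3):* We may assume $r_2>r_1$. Channel 2 has the largest rate, so only channel 1 needs attention. Let $K$ be the supremum of $A_2(0,z)$ over those $z$ for which channel 1 is optimal at $(1,z)$; this set contains $z=0$. For such $z$, Lemma 4(a) with $g=Q_1(\cdot,z)$ gives $\Lambda(z)\le K$.

For any other $z$, we have $V(x,z)=Q_2(x,z)$ at $x=0$ and near $x=1$. Let $Y$ equal $p_2$ with probability $z$ and $q_2$ otherwise. By (3) and the monotonicity of $V_x$ in $x$,

$$
\Lambda(z)=\beta\,\mathbb E\int_{q_1}^{p_1}\big[V_x(p_1,Y)-V_x(x,Y)\big]\,dx\le\beta\,\mathbb E\Lambda(Y).
$$

Thus $\sup\Lambda\le\max\{K,\beta\sup\Lambda\}$. Since $\Lambda$ is bounded, $\Lambda\le K$.

Suppose channel 1 is not optimal at $(1,y)$. The concave function $A_2(1,\cdot)$ exceeds $r_1$ at $y$ and at 1, so every $z$ in the definition of $K$ is smaller than $y$. The concave function $A_2(0,\cdot)$ is maximized at 1 by Lemma 3, so it is nondecreasing. Hence $\Lambda(y)\le K\le A_2(0,y)$, and Lemma 4(b) applies. ■

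With negative correlation the price can exceed the largest rate, as the examples below show. The remaining case therefore needs a different estimate.

*Proof of Theorem 1 under (C2) and (C3):* Normalize the rates to 1. By symmetry it suffices to treat channel 1. A channel with $\lambda_i<0$ satisfies $(1-q_i+p_i)\kappa_i\le\beta(q_i-p_i)$. For such a channel, (7) gives

$$
A_i<1\ \text{ if }\omega_i=p_i,\qquad A_i\le q_i+q_i^2\ \text{ if }\omega_i=q_i.\tag{9}
$$

**Case 1: $\lambda_2\ge0$.** We show that channel 1 is optimal at every point $(1,y)$. For $\lambda_1\ge0$ this is Lemma 3. For $\lambda_1<0$, (9) shows that $f=L_2(p_1,\cdot)$ satisfies $f\le1$ and $f(1)=0$. So $f$ is nonincreasing, and $f(p_2)\le f(\tau_2(y))$. By (5), $A_2(1,y)\le y+(1-y)=1=A_1(1,y)$.

**Case 2: $\lambda_2<0$.** Write $p=p_2$ and $q=q_2$, so $p<q$. By (9), $D(1,p)>0$. Suppose channel 1 is not optimal at $(1,y)$, that is, $A_2(1,y)>1$. Then (7) gives $y\kappa_2>1$. Consequently $q-p>1/2$ and $1-q+p\le y\kappa_2(1-q+p)\le y(q-p)$. We will use

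$$
p<\tfrac12,\qquad 1-q+p\le yq.\tag{10}
$$

By Lemma 4(b), it suffices to prove $\Lambda(y)\le y$.

Let $\mu$ compute beliefs by (1) from $(1,y)$ and always sense a channel that is optimal at the computed belief, breaking ties in favor of channel 2. Run $\mu$ when the true initial belief is $(0,y)$. By Lemma 4(a) with $g=J_\mu(\cdot,y)$, its expected loss (6) is at least $\Lambda(y)$.

Until channel 1 is first sensed, its computed belief is $\bar x_t=\tau_1^t(1)$ and its true belief is $x_t=\tau_1^t(0)$. After that slot the two beliefs agree and there is no further loss. There is also no loss in slot 0.

*Step 1.* We claim that channel 2 is optimal at every point $(x,1)$, and that the total loss after the first 1 is observed on channel 2 is at most $p$.

Suppose first that $\lambda_1<0$. Since $A_2(1,y)>y$, (5) shows that $L_2(p_1,\cdot)$ is not identically zero on $[p,q]$. It vanishes at 1 by (9), so by contiguity it is positive at $p$. Thus $D(p_1,p)>0$, and concavity gives $D(x,p)>0$ for all $x\ge p_1$. Both $x_t$ and $\bar x_t$ are at least $p_1$ for $t\ge1$. Hence, after a 1 on channel 2, $\mu$ moves to channel 1 without loss. Moreover $L_1(\cdot,p)$ vanishes on $[p_1,q_1]$, so (5) gives $A_1(x,1)=x\le1=A_2(x,1)$.

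Suppose next that $\lambda_1\ge0$. The first claim is Case 1 with the channels exchanged, so $L_2$ is nonincreasing in its second argument. Let $t$ be the slot following the first 1, and assume channel 1 has not yet been sensed.

If $\mu$ senses channel 2 in slot $t$, then $D(\bar x_t,p)\le0<D(1,p)$. By concavity, channel 2 is optimal at $(x,p)$, and hence at $(x,q)$, for every $x\le\bar x_t$. Since $x_s\le\bar x_s\le\bar x_t$ for $s\ge t$, the policy stays on channel 2 forever without loss.

If $\mu$ senses channel 1 in slot $t$, its only remaining loss is $L_1(x_t,p)$. By (5) and the monotonicity of $L_2$,

$$
A_2(x_t,p)\le p+pL_2(x_{t+1},p)\le p+pA_1(x_{t+1},p)\le p+2pA_1(x_t,p).
$$

The last step uses $x_t\le x_{t+1}\le q_1+x_t\le2x_t$ and the concavity of $A_1(\cdot,p)$, which vanishes at 0. Since $2p<1$, we obtain $L_1(x_t,p)\le p$.

*Step 2.* All other losses occur at points $(x,q)$. By (9), $L_1(x,q)\le q+q^2$ for every $x$. By convexity, Step 1 and (5),

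$$
L_2(x,q)\le(1-q)L_2(x,0)=(1-q)A_1(x,0)\le(1-q)(1+q+q^2)\le1 .
$$

The probability that channel 2 is in state 0 throughout slots $0,\dots,t-1$ is $(1-y)(1-q)^{t-1}$. Summing over $t\ge1$ gives

$$
\Lambda(y)\le p+(1-y)\max\{1+q,\ 1/q\}.\tag{11}
$$

*Step 3.* If $y\ge q$, then (10) gives

$$
p+(1-y)(1+q)\le2q-y\le y,\qquad p+\frac{1-y}{q}\le\frac{1-q+p}{q}\le y .
$$

So $\Lambda(y)\le y$, as required.

If $y<q$, then channel 2 is optimal at every point $(x,q)$. For $q=1$ this is Step 1. For $q<1$, concavity of $A_2(1,\cdot)$ and $A_2(1,1)=1$ give $A_2(1,q)>1$, so the case just proved applies with $q$ in place of $y$. Therefore $\mu$ senses channel 2 at these points without loss, and $\Lambda(y)\le p\le y$ by (10). ■

***Corollary 2:*** Let $N=2$, and assume (C1) or (C2). There is an optimal decision rule $\mu^*$ whose choice does not change when the belief of the chosen channel is raised or that of the other channel is lowered.

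*Proof:* Choose channel 2 at $(x,y)$ exactly when channel 1 fails to be optimal at $(x,z)$ for some $z\le y$. This choice is optimal by the threshold property of channel 2, and elsewhere channel 1 is optimal. The set where channel 2 is chosen is preserved when $y$ increases. By the threshold property of channel 1, it is also preserved when $x$ decreases. ■

*Remark 2:* The boundary of the rectangle of reachable beliefs consists of two paths from its lower right corner to its upper left corner. Along each path $\mu^*$ changes at most once. Hence the regions with four intersection points allowed by [1, Lemma 4] are never needed, whatever the signs of the correlations.

### E. No single condition suffices

The following examples complete the proof of Theorem 1. In all three, $\beta=0.99$.

**Example 1 (only (C1) holds).** Channels 1 and 2 never change state ($p_i=1$, $q_i=0$), and channel 3 has $p_3=1/2$, $q_3=0$. The rates are $(1,2,1)$. Consider $\Omega=(x,y,1/2)$ with $y=0.01$ and $x\in[3/4,1]$. By (7), $A_3<3/4\le A_1$, so channel 3 is not optimal. For the same reason, channel 1 is optimal at $(x,0,1/4)$.

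When channel 1 is known to be good, the only decision is when to test channel 2. This gives $V(1,0,z)=100$ and $V(1,y,z)=200y+99(1-y)=100.01$. Also $V(x,1,z)=200$ and $V(0,0,z)=z/(1-\beta/2)$. Therefore

$$
\begin{aligned}
Q_2&=100.01\,x+c_2(1-x), & c_2&=200y+\beta^2(1-y)V(0,0,\tfrac18)<2.25,\\
Q_1&=100.0099\,x+c_1(1-x), & c_1&=\beta V(0,y,\tfrac14).
\end{aligned}
$$

From $(0,y,1/4)$ one may sense channel 3 once, then channel 2, and return to channel 3 if channel 2 is bad. Thus

$$
c_1\ge\beta\Big[\tfrac14+\beta\big(200y+\beta(1-y)V(0,0,\tfrac1{16})\big)\Big]>2.32 .
$$

Channel 1 is the unique optimal channel at $x=3/4$, but is not optimal at $x=1$.

**Example 2 (only (C2) holds).** All rates are 1. Channels 1 and 2 alternate ($p_i=0$, $q_i=1$), and $p_3=q_3=1/2$. Compare the user with an informed user who knows the states of the alternating channels. Let $G$ be the least expected discounted shortfall from $\Omega=(1,3/4,1/2)$. Sensing channel 2 costs $1/4$ and removes all uncertainty about these states, so $G\le1/4$.

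Suppose channel 1 were optimal at $\Omega$. The next belief is $(0,1/4,1/2)$. There, sensing channel 2 costs $3/8$, while either other choice costs at least $1/8$ and leads back to $\Omega$. So $G\ge\beta\min\{3/8,\ 1/8+\beta G\}$, which contradicts $G\le1/4$.

Hence channel 1 is not optimal at $(1,3/4,1/2)$, and by symmetry channel 2 is not optimal at $(3/4,1,1/2)$. Yet at $(3/4,3/4,1/2)$ the optimal channels are exactly 1 and 2, since $A_1=A_2\ge3/4>A_3$.

**Example 3 (only (C3) holds).** Channel 1 alternates, and $p_2=1/2$, $q_2=1$. Start with unit rates, and define $G$ as above for $\Omega=(3/4,1)$. Sensing channel 1 shows that $G\le1/4$.

Suppose channel 2 were optimal at $\Omega$. The next belief is $(1/4,1/2)$, where sensing channel 1 costs $3/8$. Sensing channel 2 there costs $1/8$ and leads with equal probabilities to $\Omega$ or to $(3/4,1/2)$, where each choice costs at least $1/8$. So

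$$
G\ge\beta\min\{\tfrac38,\ \tfrac18+\tfrac{\beta}{16}+\tfrac{\beta}{2}G\},
$$

which again contradicts $G\le1/4$. Thus channel 1 is strictly optimal at $(3/4,1)$. By continuity it remains so when $r_2$ is slightly above 1. It is then not optimal at $(1,1)$, where $A_2=r_2>1=A_1$. ■

*Remark 3:* The strict inequalities above survive small perturbations, with channels 1 and 2 kept identical in Example 2. So the failures also occur with all transition probabilities in $(0,1)$.

## IV. Policy Representation for Two Channels

We now take two positively correlated channels with $\lambda_i<1$ and arbitrary rates. As in [1], the initial belief is $(\pi_1,\pi_2)$.

A *visit* is a maximal run of slots on one channel. For $1\le a\le b\le\infty$, the *rule* $(a,b)$ ends a visit after a 0 if the visit has lasted at least $a$ slots, and after a 1 if it has lasted at least $b$ slots. The value $\infty$ means never. During the first visit, the other channel is treated as last seen in state 0 infinitely long ago, so finite thresholds count as already reached.

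| current channel | last state of other channel | Type A ($l\le k$) | Type B |
|---|---|---|---|
| 1 | 0 | $(1,\infty)$ | $(l,\infty)$ |
| 1 | 1 | $(1,\infty)$ | $(1,\infty)$ |
| 2 | 0 | $(l,k)$ | $(1,k)$ |

TABLE I
THE TWO TYPES OF OPTIMAL POLICY. CHANNEL 1 IS NEVER LEFT IN STATE 1.

***Theorem 2:*** For some labeling of the channels, some choice of the first channel, and some $k,l\in\{1,2,\dots,\infty\}$, one of the two policies in Table I is optimal.

*Proof:* Take $\mu^*$ from Corollary 2, and label the channels so that it chooses channel 1 at $(p_1,p_2)$. All beliefs lie in $[q_1,p_1]\times[q_2,p_2]$, so $\mu^*$ never leaves channel 1 after a 1.

Consider a visit during which the other channel $j$ was last seen in state 0. After $n$ slots, the belief of $j$ is $\pi_j(1-\lambda_j^{n+1})$, which is nondecreasing with limit $\pi_j$. For each value of the latest observation, $\mu^*$ therefore switches exactly when $n$ reaches some threshold. If the threshold is finite, $\mu^*$ also switches at belief $\pi_j$. If it is infinite, staying is optimal at $\pi_j$ by continuity. This justifies the convention for the first visit.

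Suppose $\mu^*$ chooses channel 2 at $(q_1,q_2)$. Then it leaves channel 1 after every 0. On channel 2 it uses thresholds $l$ after a 0 and $k$ after a 1, and $l\le k$ by Corollary 2. This is Type A.

Otherwise $\mu^*$ leaves channel 2 after every 0, and uses a threshold $k$ after a 1. Let $l$ be its threshold after a 0 on channel 1 when channel 2 was last seen in state 0. If $l<\infty$, then $\mu^*$ chooses channel 2 at $(q_1,y)$ for all $y\ge\pi_2$. It therefore switches after a 0 whenever channel 2 was last seen in state 1. This is Type B. If $l=\infty$, channel 1 is optimal at $(x,\pi_2)$ for every $x\ge q_1$. Sensing it forever is then optimal, and this is Type B started on channel 1. ■

The values of these policies are explicit. Consider a visit to channel $i$ under rule $(a,b)$ with first observation $s$, and put $w=\tau_i^{a-1}(s)$. Its expected discounted reward is

$$
\rho=r_i\Big[\sum_{t=0}^{a-2}\beta^t\big(\pi_i+(s-\pi_i)\lambda_i^t\big)+w\beta^{a-1}\frac{1-(\beta p_i)^{b-a+1}}{1-\beta p_i}\Big].
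$$

Let $\sigma$ be its length, and let $G_e(z)=\mathbb E[z^\sigma;\text{ the last observation is }e]$. Summing over $\sigma$ gives

$$
G_1(z)=wp_i^{b-a}z^b,\qquad G_0(z)=(1-w)z^a+w(1-p_i)z^{a+1}\frac{1-(p_iz)^{b-a}}{1-p_iz},
$$

with infinite thresholds interpreted as limits.

If the other channel $j$ was last seen in state $s'$, the next visit begins with a 1 with probability $\pi_j+(s'-\pi_j)\lambda_j^{\sigma+1}$. Put $H_e=\pi_jG_e(\beta)+(s'-\pi_j)\lambda_jG_e(\beta\lambda_j)$. The values $u_i(s,s')$ at the start of a visit are the unique solution of the six linear equations

$$
u_i(s,s')=\rho+\sum_{e\in\{0,1\}}\big[H_e\,u_j(1,e)+(G_e(\beta)-H_e)\,u_j(0,e)\big],\tag{12}
$$

one for each row of Table I and each $s$. The first visit is evaluated in the same way, with $s'=\pi_j$ and finite thresholds replaced by 1.

*Remark 4:* The two-channel problem thus reduces to maximizing an explicit expression over two integers and finitely many labels. In the learning algorithm of [1], these policies can replace the 16-tuples as arms.

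## V. Three or More Channels

Throughout this section the channels are positively correlated and all rates are 1.

### A. No countable representation exists

With two channels, a threshold is compared with one counter. With three, the optimal policy may have to compare the ratio of two counters with an arbitrary real number.

***Theorem 3:*** Fix $\beta\in(0,1)$. There is an uncountable family of three-channel instances, with all transition probabilities in $(0,1)$ and stationary initial beliefs, such that no policy is optimal for two of them. Hence no countable class of policies contains an optimal policy for every instance. In particular, some instances have no optimal deterministic finite-state controller.

*Proof:* Let $q_3=1/2$ and $p_3=3/4$. For $\gamma\in(1,2)$, put

$$
\lambda_1=100^{-\gamma},\qquad\lambda_2=1/100,\qquad\pi_2=0.6,\qquad\pi_1\in[0.59,0.61].
$$

These values determine $q_i=\pi_i(1-\lambda_i)$ and $p_i=q_i+\lambda_i$ for $i=1,2$. By (7), $\omega_i\le A_i\le\omega_i+0.003$ for these two channels. So $A_1,A_2\in[0.584,0.617]$ at all reachable beliefs.

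Call a slot *free* if it follows an observed 0 on channel 3. In a free slot, $\omega_3=1/2$ and (7) gives $A_3\le7/12<0.584$. In every other slot, $A_3\ge\omega_3\ge5/8$. Hence channel 3 is the unique optimal channel outside free slots and is never optimal in them.

Let $D(x,y)=(Q_1-Q_2)(x,y,1/2)$. As a function of the parameter $\pi_1$, the quantity $D(\pi_1,\pi_2)$ is continuous, negative at $0.59$ and positive at $0.61$. Choose $\pi_1$ so that it vanishes. This defines the instance indexed by $\gamma$.

Suppose channels 1 and 2 were last seen in state 0, respectively $a$ and $b$ slots ago, where $\infty$ means never sensed. By Lemma 2, the value of $D$ at the current belief is

$$
c_2\pi_2\,100^{-b}-c_1\pi_1\,100^{-\gamma a}\qquad\text{for some }c_1,c_2\in[98/99,\,100/99].
$$

Unless both ages are infinite, the unique optimal choice in a free slot is therefore

$$
\text{channel 1 if }\gamma a\ge b+1,\qquad\text{channel 2 if }\gamma a\le b-1.\tag{13}
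$$

Suppose one policy is optimal for both $\gamma<\gamma'$. Every finite observation string has positive probability in both instances. By (6), the policy must choose a channel that is optimal in both instances after every history it can generate.

Consider histories in which every free slot shows a 0. The observations on channel 3 can make the gaps between free slots any integers that are at least 2. By (13), channel 2 is sensed in the first or second free slot, say at time $t$. Choose integers $m,n\ge2$ with

$$
\gamma n+1\le m+n\le\gamma'n-1,
$$

and let the next free slots be $t+m$ and $t+m+n$. At time $t+m$ we have $b=m$ and $a\ge m+2$, so the policy senses channel 1. At time $t+m+n$ we have $a=n$ and $b=m+n$. Now (13) requires channel 2 in instance $\gamma$ and channel 1 in instance $\gamma'$, a contradiction. ■

### B. An index policy with a guarantee

Theorem 3 concerns exact optimality and leaves room for simple approximations. Lemma 3 provides one. Its index is an increasing function of the expression that Whittle's index takes for $\pi_i\le\omega_i<p_i$ in [5], used here at all beliefs. The factor is comparable to that of [6], but applies to the discounted reward from any initial belief.

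***Theorem 4:*** Let $\mu$ sense, in every slot, a channel maximizing $\omega_i/(1-\beta p_i)$. For every $N$ and $\Omega$,

$$
J_\mu(\Omega)\ge\frac{V(\Omega)}{1+\beta}.
$$

*Proof:* Let $\Psi_t$ be the largest index in slot $t$, and let $X_t$ be the reward, with $X_{-1}=0$. By (7), $A_i\le\omega_i/(1-\beta\lambda_i)\le\omega_i/(1-\beta p_i)$. Together with Lemma 3, this gives $P(\Omega(t))\le\min\{1,\Psi_t\}$. Since $L_i\le P-\omega_i$, (6) yields

$$
V\le\mathbb E_\mu\sum_t\beta^t\min\{1,\Psi_t\}\le\beta J_\mu+\mathbb E_\mu\sum_t\beta^t(1-X_{t-1})\Psi_t .\tag{14}
$$

After a 1 on channel $i$, the next largest index is at least $p_i/(1-\beta p_i)$. Hence

$$
\mathbb E_\mu\big[X_t(1+\beta\Psi_{t+1})\mid\Omega(t)\big]\ge\Psi_t .
$$

Multiplying by $\beta^t$, taking expectations and summing shows that the last term of (14) is at most $J_\mu$. ■

## VI. Conclusion

We have shown that the optimal policy for non-identical Gilbert-Elliott channels has one threshold per channel under any two of positive correlation, equal rates and $N=2$, and that no single one of these conditions suffices. For two positively correlated channels, the optimal policy belongs to an explicit family with two integer parameters. For three, no countable family contains an optimal policy for every instance, so learning methods that enumerate policies cannot rely on one of their arms being exactly optimal. Our proofs use perfect sensing and one play per slot. Determining which parts of this structure survive sensing errors or multiple plays is left open here.
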